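# How Good Can Recommendation Be under Competing Content Creators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Li, Nekipelov, Wang and Xu (2023) showed that top-$K$ recommendation is nearly efficient when creators compete for engagement and users' tastes carry independent Gumbel noise. They asked what happens under other models of user choice. We allow every random utility model, with arbitrary correlation between items, and ask which recommendation policy best protects equilibrium welfare.

In this generality the price of anarchy of top-$K$ is exactly $K+1$. Greedy diversification also loses a factor $\Omega(K)$. Showing each user her best slate is NP-hard and has price of anarchy tending to $3$. We prove that a polynomial-time policy, which draws the slate from an optimized lottery, has price of anarchy below $6$ in every game. With long slates and many competing creators, its guarantee converges to $\rho\approx2.795$, where $\rho=1/(1-e^{-\xi})$ and $e^\xi=2-\xi$. This constant is optimal: no anonymous per-user policy does better, even with unlimited computation. The guarantees hold for all no-regret creators.

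## 1 Introduction

> *"In the great chess-board of human society, every single piece has a principle of motion of its own."*
>
> Adam Smith, *The Theory of Moral Sentiments*, sixth edition, 1790.

A recommendation policy determines what users see today. It also determines which creators get paid, and so what will be produced tomorrow. Yao et al. (2023a) measured the combined effect for the top-$K$ policy, which shows each user the $K$ items of highest expected value. They proved that its Price of Anarchy (PoA) is below $2$ and tends to $1$ as $K$ grows. They concluded that no other policy can do much better, and that myopic recommendation serves users well in the long run.

Their model gives every item an independent taste shock. If ten creators upload the same football highlights, a user has ten independent chances to like them. In practice, a user who is not in the mood for one of these videos is not in the mood for any of them. Nested logit, mixed logit and probit models exist to capture such correlation, and platforms diversify their slates because of it. What should a platform recommend to such users when creators are strategic?

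We study this question for arbitrary random utility models. The familiar policies turn out to be either very inefficient or suboptimal, for a reason that has to do with incentives. A creator who brings valuable new content can be left out of the slate. She can also be shown next to items that take all of her audience. In both cases she has no reason to produce that content.

We analyze the *lottery policy*. For each user it finds the distribution over items for which $K$ independent draws give the highest expected utility, and it shows those draws. The table summarizes our results.

| Policy | Computation | Worst-case PoA |
|---|---|---|
| Top-$K$ | polynomial | exactly $K+1$ |
| Greedy diversification | polynomial | at least $K/20$ |
| Best slate for each user | NP-hard | between $3-1/K$ and $3$ |
| **Lottery** | polynomial | **below $6$ always, and $\rho+o(1)$ in thick markets** |
| Any policy | unrestricted | **at least $\rho-o(1)$** |

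A market is *thick* if each creator has many peers with the same abilities, as when all creators share one action set. The $o(1)$ terms vanish when $K$ is large and the number of peers is large compared with $K$. All the lower bounds hold in thick markets.

On a fixed catalog the lottery is never better than the best slate, and it can lose almost a $1/e$ fraction of the welfare. Once creators respond, it has the better guarantee in this limit. Myopic optimization is therefore not the optimal policy, and the optimal guarantee can be reached in polynomial time.

We keep the other modeling choices of Yao et al. The platform knows the distribution of a user's values but not their realization. Creators are paid the engagement they generate. We require only that creators have no regret, so play need not converge. The platform uses no additional payments and does not know what else a creator could have produced.

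## 2 Related Work

Ben-Porat and Tennenholtz (2018) studied the design of recommenders for strategic providers, with fairness and stability as the goals. Hron et al. (2023) and Jagadeesan et al. (2023) describe the equilibria of competition for exposure. Golrezaei et al. (2026) optimize rank-based display rules for producers who choose a quality level. Yao et al. (2023b) redesign the rewards so that welfare becomes a potential function, for users whose utility is a position-weighted sum of relevance scores. The closest work is Yao et al. (2023a). We address their first open question, on other choice models and multiple choices. We also give a bound for the setting of their second, on misaligned rewards.

Without strategic creators, choosing a slate is a weighted coverage problem. Greedy selection is a $(1-1/e)$-approximation (Nemhauser et al., 1978), and doing better is NP-hard (Feige, 1998). It is well known that ranking items individually can give poor sets (Kleinberg and Raghu, 2018; Ie et al., 2019). Our top-$K$ example is an equilibrium version of that observation. Our benchmark, which chooses both a catalog and a slate for each user, is an instance of two-stage submodular maximization (Balkanski et al., 2016; Stan et al., 2017). Our analysis of the best-slate policy uses a swap argument of the kind found there.

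The lottery itself is not new. It is the $k$-bounded-lottery scheme of Dughmi (2011), built on the convex rounding framework of Dughmi, Roughgarden and Yan (2011). They use it with VCG payments to elicit valuations truthfully. In our game the strategic agents supply the items, and there are no VCG payments. Our contributions are its equilibrium analysis and its optimality among policies. Dütting et al. (2024) also use randomization to protect a coverage solution against items that arrive later, in a setting without incentives.

Our upper bounds use the smoothness method (Roughgarden, 2015) and the comparison between payoffs and marginal contributions due to Vetta (2002). Vetta's factor of $2$ does not apply, because welfare under a slate limit need not be submodular in the catalog. Feldman et al. (2016) showed that the PoA can improve in large markets. Our general lower bound uses the gap between independent and coordinated coverage that underlies the correlation gap (Agrawal et al., 2012).

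## 3 A Model of Creator Competition with General Users

A game has the following components.

1. **Creators.** Creator $i\in[n]$ chooses an action $s_i$ from a finite set $\mathcal S_i$. An *item* is a pair $x=(i,a)$ with $a\in\mathcal S_i$. A profile $\mathbf s$ produces the *catalog* $\{(i,s_i):i\in[n]\}$. A *slate* is a set of at most $K$ items from the catalog.

2. **Users.** There are finitely many users, and user $j$ has weight $w_j>0$. Her values $(X^j_x)_x$ for the items are nonnegative integrable random variables with an arbitrary joint law. She picks the item of highest value on her slate, breaking ties uniformly. Her expected utility from a slate $T$ is
$$f_j(T)=\mathbb E\max_{x\in T}X^j_x,\qquad f_j(\emptyset)=0.$$
This function is monotone and submodular. We write $f_j(x\mid T)=f_j(T+x)-f_j(T)$.

3. **Recommendation policy.** A *policy* takes the joint law of a user's values for the $n$ current items and returns a random slate. The same rule is applied to every user. It is anonymous: relabeling the creators relabels the output distribution. There is no restriction on its running time.

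4. **Creator utilities.** Creator $i$ earns her engagement,
$$u_i(\mathbf s)=\sum_jw_j\,\mathbb E\Big[X^j_{(i,s_i)}\,\mathbb I[j\text{ picks }(i,s_i)]\Big].$$

5. **Social welfare.** If $T_j$ is the slate shown to user $j$, welfare is
$$W(\mathbf s)=\sum_jw_j\,\mathbb Ef_j(T_j)=\sum_iu_i(\mathbf s).$$

Nonnegativity means that a user may always take an outside option worth zero. Up to this truncation, the model of Yao et al. (2023a) is the case where a value is a relevance score plus an independent Gumbel shock.

**Definition 1.** A game is *$N$-thick* if its creators can be partitioned into classes of size at least $N$ such that members of a class share an action set, and permuting the creators within a class leaves the law of each user's values unchanged.

Every game is $1$-thick. A game of Yao et al. with a common action set is $n$-thick.

**The design question and the equilibrium concept.** Our benchmark is a planner who dictates both production and recommendation:
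$$W^*=\max_{\mathbf s}\sum_jw_j\max_{T\text{ a slate of }\mathbf s}f_j(T).$$
We seek the policy whose equilibria come closest to $W^*$ in the worst case.

**Definition 2.** A distribution $\mathcal D$ over profiles is a *coarse correlated equilibrium* (CCE) if $\mathbb E_{\mathcal D}u_i(\mathbf s)\ge\mathbb E_{\mathcal D}u_i(a,\mathbf s_{-i})$ for all $i$ and all $a\in\mathcal S_i$.

CCEs include all Nash equilibria and all limit points of the empirical play of no-regret learners.

## 4 The Price of Anarchy of Recommendation Policies

**Definition 3.** For a policy $\Pi$, let
$$\mathrm{PoA}_{K,N}(\Pi)=\sup\frac{W^*}{\mathbb E_{\mathcal D}W(\mathbf s)}.$$
The supremum is over all $N$-thick games with $K$ slots and $W^*>0$, and all their CCEs $\mathcal D$ under $\Pi$.

**Definition 4 (Lottery policy).** For a distribution $p$ over the catalog, let $T_p$ be the set of items that appear in $K$ independent draws from $p$. For user $j$, the lottery policy chooses any $p$ with
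$$\mathbb Ef_j(T_p)\ge(1-\delta)\max_{p'}\mathbb Ef_j(T_{p'}),\qquad\delta=\frac1{100K^2},$$
and shows $T_p$.

Repeated draws leave slots empty. Our bounds hold however the near-optimal $p$ is selected. Any solver can be made anonymous by first relabeling the creators at random.

### 4.1 Matching Upper and Lower Bounds

Let $\xi\approx0.4429$ be the solution of $e^\xi=2-\xi$, and put
$$\rho=\frac1{1-e^{-\xi}}=1+\frac1{1-\xi}\approx2.795.$$
All constants hidden in $O(\cdot)$ are absolute.

**Theorem 1.** *For all $K$ and $N$, $\mathrm{PoA}_{K,N}(\mathrm{Lottery})\le5.9$. Moreover, for $K\ge2$,*
$$\mathrm{PoA}_{K,N}(\mathrm{Lottery})\le\rho+O\Big(\frac{\ln K}{\sqrt K}+\sqrt{\frac KN}\Big).$$
*If a user's law is given as a list of $M$ scenarios, her lottery can be computed with $\mathrm{poly}(n,M,K)$ arithmetic operations.*

The second main result shows that $\rho$ cannot be improved by any policy.

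**Theorem 2.** *For every policy $\Pi$ and all $K$ and $N$,*
$$\mathrm{PoA}_{K,N}(\Pi)\ge\rho-O(K^{-1/4}).$$
*This holds already for symmetric Nash equilibria of symmetric games.*

Together, the two theorems give
$$\inf_\Pi\mathrm{PoA}_{K,N}(\Pi)\longrightarrow\rho\qquad\text{as }K\to\infty\text{ and }N/K\to\infty,$$
and the lottery attains the limit.

The proof of Theorem 2 (Appendix C) hides a well-coordinated catalog among ordinary content. The planner's items fit together, so that almost every mood of a user is served by exactly one of them. But any one of these items, when introduced alone, is statistically identical to an ordinary item. No policy can reward the first creator who moves toward the planner's catalog.

### 4.2 Implications of the Bounds

**The cost of myopic recommendation.** We compare the lottery with three policies. *Top-$K$* shows the items with the largest $f_j(\{x\})$, breaking ties uniformly. *Greedy* fills the slate by repeatedly adding an item with the largest $f_j(x\mid T)$. *Best* shows a slate that maximizes $f_j$.

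**Theorem 3.** *For every $N$:*

1. *$\mathrm{PoA}_{K,N}(\text{Top-}K)=K+1$ for all $K\ge 1$.*
2. *$\mathrm{PoA}_{K,N}(\mathrm{Greedy})\ge K/20$ for all $K\ge21$.*
3. *$3-1/K\le\mathrm{PoA}_{K,N}(\mathrm{Best})\le3$ for all $K\ge2$.*

Part 2 shows that a policy can be within a factor $1-1/e$ of optimal on every catalog and still have very bad equilibria. Part 3 shows that even exact optimization is beaten by the lottery when $K$ and $N/K$ are large.

The failure of top-$K$ does not depend on unusual distributions. Suppose that Gumbel shocks are attached to contents, so that copies share a shock. Take one user and $n>K$ creators. Let one content have relevance $1$ and $K$ others have relevance $0$, with zero-mean shocks of scale $1$. It is an equilibrium for everyone to produce the first content, because a deviator is never shown. Welfare is then at most $2$, while $W^*\ge\ln K$.

**Creators who learn.** Both bounds of Theorem 1 extend to finite horizons.

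**Corollary 1.** *Let $c$ be either upper bound in Theorem 1. Suppose the game is repeated for $t$ rounds under the lottery policy, and each creator has expected external regret at most $R\ge0$. Then the expected average welfare is at least $W^*/c-nR/t$.*

**Near-efficiency and misaligned rewards.** For $1\le \ell\le K$, let $W^*_\ell$ be the planner's optimum when each user is credited with the average of the $\ell$ highest values on her slate. Empty slots count as zero. Thus $W^*_1=W^*$.

**Corollary 2.** *Replace engagement by any nonnegative payments under which a picked item earns at least its value to the user. Under the lottery policy, a CCE with welfare $W$ and total expected payment $B$ satisfies*
$$\ell\,W^*_\ell\le(\ell+3.3)\,W+1.6\,B\qquad\text{for every }\ell\le K.$$

This has three consequences.

- With engagement rewards, $B=W$, so $W^*/W\le(1+4.9/\ell)\,W^*/W^*_\ell$. Competition is nearly efficient whenever the planner can offer each user many nearly best options. No independence is needed for this.
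- If a pick pays between $1$ and $\kappa$ times its value, the PoA is at most $4.3+1.6\kappa$.
- If values lie in $[0,1]$, the total user weight is $1$, and each pick pays $1$, then $W\ge W^*_\ell-4.9/\ell$. This is the case of exposure rewards.

**Users who make several choices.** The constant guarantee does not require a single pick.

**Corollary 3.** *Suppose user $j$ consumes her $c_j$ best items, $f_j$ is their expected total value, and each consumed item earns its value. Then the lottery policy has PoA at most $5.9$.*

### 4.3 Proof Highlights of Theorem 1

Fix a user and drop the index $j$. We describe a lottery by its *intensity vector* $\lambda=Kp$, and write $|\lambda|=\sum_x\lambda_x$. If $|\lambda|<K$, a draw is blank with the remaining probability. Writing $T_\lambda$ for the random slate, define
$$G(\lambda)=\mathbb Ef(T_\lambda),\qquad g_x(\lambda)=\mathbb Ef(x\mid T_\lambda),\qquad H(\lambda)=\sum_x\lambda_x\,\partial_xG(\lambda).$$

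Fix a profile $\mathbf s$. From now on, $\lambda$ is an exact maximizer of $G$ on its catalog with $|\lambda|=K$, and
$$V=G(\lambda),\qquad\tau=H(\lambda)/K.$$
The number $\tau$ is the shadow price of one slot. The user's utility at $\mathbf s$ is at least $(1-\delta)V$.

Now let creator $i$ switch to an item $x$. The policy chooses a new vector $\lambda'=\mu+t\mathbf 1_x$, where $\mu$ is supported on the other creators' items. On any slate, an item earns at least the amount by which it raises the maximum. So the deviator earns from this user at least
$$\Delta=G(\lambda')-G(\mu).$$

We must compare $\Delta$ with $g_x(\lambda)$, the value that $x$ would have added to the *old* slate. The difficulty is that the whole lottery is recomputed after the switch. The first lemma loses a constant factor and holds in every game.

**Lemma 1 (Reward for entry).** *There are $d_i\ge0$, independent of $x$, with $\sum_id_i\le V$ and*
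$$g_x(\lambda)\le1.6\,(\Delta+V/K+d_i).$$

The second lemma is the main step. Up to small errors, a creator earns the full value that she would add to the old slate, less the price of one slot.

**Lemma 2 (Sharp reward for entry).** *Let $K\ge100$ and $\ln K/\sqrt K\le\varepsilon\le1/2$. There are $r_i\ge0$, independent of $x$, with $\sum_ir_i\le2V$ and*
$$g_x(\lambda)\le\Delta+\tau+O\big(\varepsilon(\Delta+V/K)+r_i/\varepsilon\big).$$

The term $r_i$ accounts for the removal of the deviator's old item. In a thick market we make it small by choosing the deviator at random from her class.

The last lemma compares these net contributions with the planner's slate. Put $\alpha=\rho/(3-\xi)\approx1.093$ and $\gamma=(2-\xi)\alpha\approx1.702$, so that $\alpha+\gamma=\rho$.

**Lemma 3 (Smoothness at the slot price).** *For $K\ge3$ and every set $O$ of items,*
$$f(O)\le\alpha\Big(\sum_{x\in O}g_x(\lambda)-K\tau\Big)+\Big(\gamma+\frac3{K-1}\Big)V.$$

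The $K$ slot prices lost in Lemma 2 cancel against the term $K\tau$ in Lemma 3. What remains is $\alpha$ times the deviators' earnings plus $\gamma$ times the current welfare. At a CCE this is at most $\rho$ times the welfare.

## 5 Conclusion and Future Work

When user tastes may be correlated, equilibrium welfare depends strongly on the recommendation policy. Top-$K$ and greedy slates can lose a factor proportional to the slate length. An optimized lottery loses only a constant factor, and in thick markets with long slates that constant is the best possible. Our optimality result is asymptotic and concerns policies that treat each user separately, which leaves two questions.

**Open Question 1:** What is the optimal PoA for a fixed $K\ge2$, or without thickness? For general games and large $K$, our results place it between $\rho-o(1)$ and $3$. For the lottery in general games we prove only $5.9$.

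**Open Question 2:** Can a platform beat $\rho$ by coordinating slates across users, or by using the history of play?

## References

S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

E. Balkanski, B. Mirzasoleiman, A. Krause and Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. *ICML*, 2016.

O. Ben-Porat and M. Tennenholtz. A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*, 2018.

S. Dughmi. A truthful randomized mechanism for combinatorial public projects via convex optimization. *EC*, 2011. arXiv:1103.0041.

S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*, 2011.

P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson and M. Zadimoghaddam. The cost of consistency: submodular maximization with constant recourse. arXiv:2412.02492, 2024.

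U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden and V. Syrgkanis. The price of anarchy in large games. *STOC*, 2016.

N. Golrezaei, M. Hajiaghayi and S. Shin. Optimal contest beyond convexity. arXiv:2604.04844, 2026.

J. Hron, K. Krauth, M. I. Jordan, N. Kilbertus and S. Dean. Modeling content creator incentives on algorithm-curated platforms. *ICLR*, 2023.

E. Ie et al. Reinforcement learning for slate-based recommender systems: a tractable decomposition and practical methodology. arXiv:1905.12767, 2019.

M. Jagadeesan, N. Garg and J. Steinhardt. Supply-side equilibria in recommender systems. *NeurIPS*, 2023.

M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

J. Kleinberg and M. Raghu. Team performance with test scores. *ACM Transactions on Economics and Computation*, 2018.

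G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.

S. Stan, M. Zadimoghaddam, A. Krause and A. Karbasi. Probabilistic submodular maximization in sub-linear time. *ICML*, 2017.

A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

F. Yao, C. Li, D. Nekipelov, H. Wang and H. Xu. How bad is top-K recommendation under competing content creators? *ICML*, 2023a. arXiv:2302.01971.

F. Yao, C. Li, K. A. Sankararaman, Y. Liao, Y. Zhu, Q. Wang, H. Wang and H. Xu. Rethinking incentives in recommender systems: are monotone rewards always beneficial? *NeurIPS*, 2023b. arXiv:2306.07893.

## Appendix A. Proof of Theorem 1

We use the notation of Section 4.3. Let $\lambda_{-i}$ be $\lambda$ with the coordinate of creator $i$ set to zero. Let $V'$ be the maximum of $G$ on the new catalog. Since $G$ is monotone and $\mu$ is supported on the old catalog, $G(\mu)\le V$. Hence
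$$(1-\delta)V'\le G(\lambda')=G(\mu)+\Delta\le V+\Delta.\tag{1}$$
If the solver is randomized, the lemmas hold for each of its outputs. They are linear in $\Delta$, so we may average them.

### A.1 Proof of Lemma 1

Put $d_i=V-G(\lambda_{-i})$. Submodularity gives $\sum_{y\in T}f(y\mid T-y)\le f(T)$ for every $T$. Taking $T=T_\lambda$ shows that $\sum_id_i\le V$.

Make $K$ draws from $\lambda_{-i}$, and overwrite each by $x$ independently with probability $1/K$. This realizes the lottery $(1-1/K)\lambda_{-i}+\mathbf 1_x$, whose value is at most $V'$.

Condition on the original draws, and list their distinct items as $y_1,\dots,y_k$. Each survives with probability at least $1-1/K$. By submodularity, the survivors are worth at least the sum of $f(y_l\mid\{y_1,\dots,y_{l-1}\})$ over the surviving indices $l$. So their expected value is at least $(1-1/K)G(\lambda_{-i})$.

Independently of the original draws, $x$ appears with probability at least $1-1/e$. It then adds at least $f(x\mid T_{\lambda_{-i}})$, whose mean is at least $g_x(\lambda)$. Therefore
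$$V'\ge V-V/K-d_i+(1-1/e)\,g_x(\lambda).$$
Combine this with (1), using $1/(1-\delta)\le1+1/(99K^2)$:
$$(1-1/e)\,g_x(\lambda)\le\tfrac{100}{99}(\Delta+V/K+d_i).$$
Finally, $\frac{100}{99}\cdot\frac e{e-1}<1.6$. ∎

### A.2 Integral Forms of the Welfare Functions

Let $\Omega$ be the user's probability space. Let $\nu$ be the product of its measure with Lebesgue measure on $[0,\infty)$. Put $A_x=\{(\omega,v):X_x(\omega)>v\}$, so that $f(T)=\nu(\bigcup_{x\in T}A_x)$.

For a nonnegative vector $\kappa$ and a point $z$, write $\kappa(z)=\sum_x\kappa_x\mathbb I[z\in A_x]$. Define
$$F(y)=1-(1-y/K)_+^K.$$
The slate $T_\kappa$ covers $z$ with probability $F(\kappa(z))$. Thus
$$G(\kappa)=\int F(\kappa(z))\,d\nu,\qquad g_x(\kappa)=\int_{A_x}\big(1-F(\kappa(z))\big)\,d\nu,\qquad H(\kappa)=\int\kappa(z)F'(\kappa(z))\,d\nu.$$
We use these formulas as definitions when $|\kappa|>K$. The function $F$ is concave and nondecreasing, with $F(0)=0$ and $F(y)\ge1-e^{-y}$. So $G$ is concave and $g_x$ is nonincreasing. We record three further properties, for $K\ge3$.

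**Adding intensity.** For $0\le y<K$ and $v\ge0$, direct substitution gives
$$F(y+v)-F(y)=(1-F(y))\,F\Big(\frac v{1-y/K}\Big).\tag{2}$$
It follows that
$$G(\kappa+v\mathbf 1_x)\ge G(\kappa)+F(v)\,g_x(\kappa).\tag{3}$$

**Rescaling.** For $y\le K$, the quantities $yF'(y)$ and $\frac12y^2|F''(y)|$ are the probabilities that a $\mathrm{Bin}(K,y/K)$ variable equals $1$ and $2$. Both vanish for $y\ge K$. Hence
$$yF'(y)\le F(y),\qquad y^2|F''(y)|\le2F(y).\tag{4}$$
In particular, $\tau\le V/K$. For $c\ge1/2$, the second derivative of $c\mapsto F(cy)$ is at least $-2F(cy)/c^2$. This is at least $-8F(y)$, because $F(cy)\le\max(1,c)F(y)$. Taylor's theorem now gives
$$G(c\kappa)\ge G(\kappa)+(c-1)H(\kappa)-4(c-1)^2G(\kappa)\qquad(c\ge1/2).\tag{5}$$

**The slot price.** By optimality of $\lambda$, the derivative $\partial_yG(\lambda)$ takes a common value on the support of $\lambda$, and is no larger on the rest of the old catalog. That value is $H(\lambda)/K=\tau$. By concavity, every $\kappa\ge0$ supported on the old catalog satisfies
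$$G(\kappa)\le V+\tau(|\kappa|-K).\tag{6}$$

### A.3 Proof of Lemma 2

Put $r_i=2\,[G(\lambda/2)-G(\lambda_{-i}/2)]$. As in Lemma 1, $\sum_ir_i\le2G(\lambda/2)\le2V$. For $c\in[1/2,1]$ and $y,v\ge0$, concavity gives
$$F(cy+cv)-F(cy)\le F(y/2+v)-F(y/2)\le2\,[F(y/2+v/2)-F(y/2)].$$
Integrating, we obtain
$$G(c\lambda_{-i})\ge G(c\lambda)-r_i\qquad(1/2\le c\le1).\tag{7}$$

Write $g=g_x$ and
$$\mathcal E=\varepsilon^2(\Delta+V/K)+r_i.$$
We must show that $g(\lambda)\le\Delta+\tau+O(\mathcal E/\varepsilon)$. We will use $\varepsilon^2K\ge\ln^2K\ge1$ and the two bounds
$$\varepsilon(\Delta+\tau)\le\mathcal E/\varepsilon,\qquad(V+\Delta)/K^2\le\mathcal E.$$
By (1), the second bound gives $\delta V'\le\mathcal E$. So every $\kappa$ on the new catalog with $|\kappa|\le K$ satisfies
$$G(\kappa)\le G(\lambda')+\mathcal E.\tag{8}$$

**Step 1: the slot price barely rises.** Apply (7) with $c=1$ and (8) with $\kappa=\lambda_{-i}$. This gives $V-G(\mu)\le\Delta+2\mathcal E$. By (5) and (6),
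$$G(\mu)+\varepsilon H(\mu)-4\varepsilon^2V\le G((1+\varepsilon)\mu)\le V+\varepsilon K\tau.$$
Hence $H(\mu)\le K\tau+4\varepsilon V+(\Delta+2\mathcal E)/\varepsilon$.

Concavity gives $(y+t)F'(y+t)\le yF'(y)+F(y+t)-F(y)$, so $H(\lambda')\le H(\mu)+\Delta$. Divide by $K$ and use $1/(\varepsilon K)\le\varepsilon$:
$$H(\lambda')/K\le\tau+O(\mathcal E/\varepsilon).\tag{9}$$

**Step 2: the contribution of $x$ to the new slate.** Take $\kappa=(1-\varepsilon/K)\lambda'+\varepsilon\mathbf 1_x$. By (3) and (5),
$$G(\kappa)\ge G(\lambda')-\varepsilon H(\lambda')/K-4\mathcal E+F(\varepsilon)\,g(\lambda').$$
With (8), this gives $F(\varepsilon)g(\lambda')\le\varepsilon H(\lambda')/K+5\mathcal E$. Since $F(\varepsilon)\ge\varepsilon/(1+\varepsilon)$, (9) yields $g(\lambda')\le\tau+O(\mathcal E/\varepsilon)$. The integral forms show that $g(\mu)-g(\lambda')=\Delta$. Therefore
$$g(\mu)\le\Delta+\tau+O(\mathcal E/\varepsilon).\tag{10}$$

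**Step 3: the contribution of $x$ to the old slate.** For $0\le v\le\ln K$, take $\kappa=(1-v/K)\lambda_{-i}+v\mathbf 1_x$. By (3), (7) and (5),
$$G(\kappa)\ge V-v\tau-4v^2V/K^2-r_i+F(v)\,g(\lambda).$$
By (8) and (6), and since $|\mu|=K-t$,
$$G(\kappa)\le G(\mu)+\Delta+\mathcal E\le V-t\tau+\Delta+\mathcal E.$$
As $v^2/K\le\varepsilon^2$, we conclude that
$$F(v)\,g(\lambda)\le\Delta+(v-t)\tau+5\mathcal E.\tag{11}$$

If $t\ge\ln K$, choose $v=\ln K$. Then $F(v)\ge1-1/K\ge1-\varepsilon$, and (11) proves the lemma.

Suppose instead that $t<\ln K$. We split the integral
$$\Delta=\int_{A_x}\big[F(\mu(z)+t)-F(\mu(z))\big]\,d\nu$$
into two parts. Where $\mu(z)\le\varepsilon K$, identity (2) and concavity bound the integrand by $(1-F(\mu(z)))F(t)/(1-\varepsilon)$. Elsewhere the integrand is at most $e^{-\varepsilon K}\le K^{-2}$, while $F(\mu(z))\ge1/2$. That part contributes at most $2G(\mu)/K^2\le2\mathcal E$. Thus
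$$(1-\varepsilon)\Delta\le F(t)\,g(\mu)+2\mathcal E.$$

Choose $v=\max(t,\varepsilon)$. Since $F'\ge1-\varepsilon$ on $[0,\varepsilon]$, we have $(1-\varepsilon)(v-t)\le F(v)-F(t)$. Multiplying (11) by $1-\varepsilon$ gives
$$(1-\varepsilon)F(v)\,g(\lambda)\le F(t)\,g(\mu)+(F(v)-F(t))\,\tau+7\mathcal E\le F(v)\max\{g(\mu),\tau\}+7\mathcal E.$$
Divide by $(1-\varepsilon)F(v)$, note that $F(v)\ge\varepsilon/2$, and apply (10). The result is $g(\lambda)\le\Delta+\tau+O(\mathcal E/\varepsilon)$. ∎

### A.4 Proof of Lemma 3

The definitions of $\alpha$ and $\gamma$, together with $e^\xi=2-\xi$, give
$$\gamma-1=\alpha e^{-\xi},\qquad\gamma-\alpha=\alpha(1-\xi).$$
Multiply the inequality $e^{y-\xi}\ge1+y-\xi$ by $\alpha e^{-y}$ and rearrange:
$$\alpha ye^{-y}\le\alpha-1+(\gamma-\alpha)(1-e^{-y})\le\alpha-1+(\gamma-\alpha)F(y).$$
For $y\in[0,K]$, (4) gives
$$yF'(y)=y(1-y/K)^K+\frac{y^2}K(1-y/K)^{K-1}\le ye^{-y}+\frac{2F(y)}{K-1}.$$
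Since $2\alpha<3$, these combine to
$$1\le\alpha\big(1-F(y)-yF'(y)\big)+\Big(\gamma+\frac3{K-1}\Big)F(y).\tag{12}$$

Let $U=\bigcup_{x\in O}A_x$, and put $y=\lambda(z)$. On $U$, use (12). Outside $U$, use $0\le-\alpha yF'(y)+\gamma F(y)$, which follows from (4) and $\alpha\le\gamma$. Integrate over $z$. The lemma follows because $\nu(U)=f(O)$, $H(\lambda)=K\tau$, and
$$\int_U\big(1-F(\lambda(z))\big)\,d\nu\le\sum_{x\in O}g_x(\lambda).\qquad∎$$

### A.5 Proof of the Two PoA Bounds

Let the profile $\mathbf s^*$ and the slates $O_j=\{(i,s^*_i):i\in I_j\}$ attain $W^*$. Fix any profile $\mathbf s$.

**All games.** Fix a user $j$, and let $\Delta_i$ correspond to the switch of creator $i$ to $s_i^*$. By submodularity, Lemma 1 and $|I_j|\le K$,
$$f(O_j)\le V+\sum_{x\in O_j}g_x(\lambda)\le4.2\,V+1.6\sum_{i\in I_j}\Delta_i.$$
Sum over the users with their weights. Earnings are nonnegative and $4.2/(1-\delta)<4.3$, so
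$$W^*\le1.6\sum_iu_i(s_i^*,\mathbf s_{-i})+4.3\,W(\mathbf s).\tag{13}$$
Under a CCE, the expectation of the sum is at most $\mathbb EW$. This proves the bound $5.9$.

**Thick games.** Put $\varepsilon=\ln K/\sqrt K+\sqrt{K/N}$. If $2\le K<100$ or $\varepsilon>1/2$, then $\varepsilon>0.4$, and the claim follows from the bound $5.9$. So assume that Lemma 2 applies.

Let $\pi$ be a uniformly random permutation of the creators that preserves every class. Put $O_j^\pi=\{(\pi(i),s_i^*):i\in I_j\}$. Thickness gives $f_j(O_j^\pi)=f_j(O_j)$. Let $\Delta_i^\pi$ correspond to the switch of creator $\pi(i)$ to $s_i^*$. Apply Lemma 3 to $O_j^\pi$, and Lemma 2 to each of its at most $K$ items:
$$f(O_j)\le(\alpha+O(\varepsilon))\sum_{i\in I_j}\Delta_i^\pi+(\gamma+O(\varepsilon))V+O(1/\varepsilon)\sum_{i\in I_j}r_{\pi(i)}.$$
Each $\pi(i)$ is uniform on at least $N$ creators. So the last sum has mean at most $2KV/N\le2\varepsilon^2V$. Averaging over $\pi$ and summing over the users gives
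$$W^*\le(\alpha+O(\varepsilon))\,\mathbb E_\pi\sum_iu_{\pi(i)}(s_i^*,\mathbf s_{-\pi(i)})+(\gamma+O(\varepsilon))\,W(\mathbf s).\tag{14}$$
For each fixed $\pi$, the sum contains one deviation per creator, and the deviations do not depend on $\mathbf s$. Its expectation under a CCE is therefore at most $\mathbb EW$. Hence $W^*\le(\rho+O(\varepsilon))\,\mathbb EW$. ∎

### A.6 Computing the Lottery

For $K=1$ the policy shows an item of highest mean, so let $K\ge2$. With $M$ scenarios, the integral defining $G$ is a sum of at most $Mn$ terms. Thus $G$ and its gradient can be evaluated with polynomially many operations.

We use the following form of Theorem 1 of Jaggi (2013). Suppose a concave function on a simplex has second derivative at least $-C$ along every segment parametrized by $[0,1]$. Then $k$ Frank–Wolfe steps reach within $2C/(k+2)$ of its maximum.

Let $|\kappa|=|\kappa'|=K$. Since $|F''|\le1$ on $[0,K]$, the second derivative of $G$ along the segment from $\kappa$ to $\kappa'$ has absolute value at most
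$$\int(\kappa(z)-\kappa'(z))^2\,d\nu\le K\int(\kappa(z)+\kappa'(z))\,d\nu\le2K^2\max_yf(\{y\})\le2K^2V,$$
where $y$ ranges over the catalog. So $400K^4$ steps give error at most $\delta V$. Each step needs one gradient evaluation. ∎

## Appendix B. Proofs of Corollaries 1–3

**Corollary 1.** Average (13) or (14) over the rounds, and let $\overline W$ be the expected average welfare. The regret bounds make the average sum of deviation payoffs at most $\overline W+nR/t$. The two coefficients in the inequality add up to at most $c$. Hence $W^*\le c\,(\overline W+nR/t)$. ∎

**Corollary 2.** Choose a profile and slates attaining $W^*_\ell$. Fix a user with planner's slate $O$, and let $Y$ be her highest value on $T_\lambda$. The sum of the $\ell$ highest values on $O$ is at most $\ell Y+\sum_{x\in O}(X_x-Y)_+$. By Lemma 1, its expectation is at most
$$\ell V+\sum_{x\in O}g_x(\lambda)\le(\ell+3.2)V+1.6\sum_i\Delta_i.$$
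Since $\ell\le K$, we have $(\ell+3.2)/(1-\delta)\le\ell+3.3$. A deviator is still paid at least $\Delta_i$ for this user. At a CCE, the deviation payments add up to at most $B$ in expectation. Summing over the users completes the proof. ∎

**Corollary 3.** Now
$$f(T)=\int\min\big\{c_j,\ |\{x\in T:z\in A_x\}|\big\}\,d\nu,$$
which is monotone and submodular. Removing an item lowers the user's realized utility by at most what that item earns. Earnings still add up to welfare. The proofs of Lemma 1 and of (13) use only these facts. ∎

With finitely many scenarios, this $f$ is a nonnegative combination of matroid rank functions. The lottery objective is concave for every such function (Dughmi, 2011, Lemma 3.2).

## Appendix C. Proof of Theorem 2

Fix a policy. We may assume that $K$ exceeds an absolute constant. Set
$$L=\lceil K^{3/4}\rceil,\quad D=\sqrt K,\quad p=\frac\xi K,\quad q=\frac{1-\xi}L,\quad m=\max(K,N),\quad n=mL+K,$$
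and write $\eta=K^{-1/4}$.

Suppose that the policy always returns the empty slate when all $n$ items surely have value $1$. Then its PoA is infinite in a game with one action. So assume that it does not.

**The game.** There are users $1,\dots,m$ of weight $1$. There is also a user $0$ of weight $w\ge0$, to be chosen later, who is omitted if $w=0$. All $n$ creators have the same actions:

- *ordinary* actions $a$ and $b_j$, for $j\in[m]$;
- *coordinated* actions $a_k^*$ and $b^*_{j,l}$, for $k\in[K-L]$, $j\in[m]$ and $l\in[L]$.

User $0$ values the actions $a$ and $a_k^*$ at $1$, and all others at $0$.

For a user $j\ge1$, take mutually independent variables $U_i\sim\mathrm{Bernoulli}(p)$ and $U_i'\sim\mathrm{Bernoulli}(q)$ for $i\in[n]$, and $\Theta$ uniform on $[0,1]$. Fix disjoint intervals $P_1,\dots,P_{K-L}$ of length $p$ and $Q_1,\dots,Q_L$ of length $q$ in $[0,1]$. Their total length is $1-Lp$. With $v=1-1/K$, her values are
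$$X_{(i,a)}=U_i,\qquad X_{(i,b_j)}=vU_i',\qquad X_{(i,a_k^*)}=\mathbb I[\Theta\in P_k],\qquad X_{(i,b^*_{j,l})}=v\,\mathbb I[\Theta\in Q_l].$$
She values $b_{j'}$ and $b^*_{j',l}$ at $0$ for $j'\ne j$. The game is symmetric, and hence $N$-thick.

**The planner.** There are enough creators to play every coordinated action. The planner shows user $j$ all the $a_k^*$ and all the $b^*_{j,l}$, which are $K$ items in total. User $0$ then gets utility $1$, and every other user gets at least
$$v(1-Lp)=1-O(\eta).\tag{15}$$

**Coordinated deviations cannot be detected.** Suppose all creators other than $i$ play ordinary actions. None of their values depends on $\Theta$. So for every user, the joint law of the $n$ values is the same whether $i$ plays $a_k^*$ or $a$. It is also the same whether $i$ plays $b^*_{j,l}$ or $b_j$. Payoffs depend only on these laws. Therefore every Nash equilibrium of the game restricted to ordinary actions is a Nash equilibrium of the full game.

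**Symmetric ordinary play.** For $d\in[0,D]$, let $\sigma_d$ play each $b_j$ with probability $d/n$, and play $a$ otherwise. The action $a$ has positive probability, since $md/n\le D/L<1$.

Against opponents who play $\sigma_d$ independently, every $b_j$ has the same payoff, which we call $u_b(d)$. Write the payoff of $a$ as $u_a(d)+w\,u_0(d)$, where the second term comes from user $0$. These three functions are polynomials in $d$ and do not depend on $w$. All opponents play $a$ with positive probability, so anonymity and our initial assumption give $u_0(D)>0$.

Let everyone play $\sigma_d$, and fix a user $j\ge1$. Let $k$ be the random number of $a$-items on her slate. Put $Y=(1-p)^k$ and $y=\mathbb EY$. Since $k\le K$,
$$y\ge(1-p)^K=e^{-\xi}-O(1/K).\tag{16}$$
The slate is independent of the realized values. So by a union bound, her expected utility is at most
$$1-y+qd\le1-y+\eta.\tag{17}$$

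A $b_j$-item earns something only if its own value is positive and all $k$ of the $a$-items have value $0$. Let $n_j\sim\mathrm{Bin}(n,d/n)$ be the number of $b_j$-items. Their total expected earnings equal $d\,u_b(d)$, and are at most $q\,\mathbb E[n_jY]$. At $d=D$ we have $\mathbb E[n_jY]\le Dy+\mathbb E|n_j-D|\le Dy+\sqrt D$. Hence
$$u_b(D)\le q\,(y+\eta).\tag{18}$$

**Case 1: $u_b(D)\le u_a(D)$.** Take $w=0$. If $u_b(0)\le u_a(0)$, then $\sigma_0$ is an equilibrium. Otherwise some $d\in(0,D]$ has $u_b(d)=u_a(d)$, and $\sigma_d$ is an equilibrium. In either case, (15), (16) and (17) give
$$\frac{W^*}W\ge\frac{1-O(\eta)}{1-e^{-\xi}+O(\eta)}=\rho-O(\eta).$$

**Case 2: $u_b(D)>u_a(D)$.** Take $w=(u_b(D)-u_a(D))/u_0(D)$. Then $\sigma_D$ is an equilibrium in which every creator earns $u_b(D)$. By (18),
$$W=n\,u_b(D)\le m(1+1/L)(1-\xi)(y+\eta).$$
User $0$ is at least as well off under the planner. So (15) and (17) give $W^*-W\ge m(y-O(\eta))$. By (16), $y\ge1/2$. Therefore
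$$\frac{W^*}W\ge1+\frac1{1-\xi}-O(\eta)=\rho-O(\eta).\qquad∎$$

## Appendix D. Proof of Theorem 3

In the upper bounds we fix a user, her current slate $T$, and her planner's slate $O=\{x_i:i\in I\}$. We write $e_i$ for what creator $i$ earns from this user after switching to $x_i$. As in (13), a bound $f(O)\le\sum_{i\in I}e_i+c\,f(T)$ implies that the PoA is at most $1+c$.

In the lower bounds we describe a user by finitely many weighted *points*, with a value for each action at each point. Her weight is the total weight of the points, and her state is a point drawn in proportion to its weight. Values that are not specified are $0$. The parameter $\eta>0$ is small.

### D.1 Top-$K$

**Upper bound.** Break ties by a random order of the creators, and condition on this order, using it for all catalogs. If $x_i$ is shown after the switch, the other shown items all lie in $T$. Then $e_i\ge f(x_i\mid T)$. If $x_i$ is not shown, some item of $T$ has at least its mean, so $f(\{x_i\})\le f(T)$.

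If no $x_i$ would be shown, then $f(O)\le Kf(T)$. Otherwise,
$$f(O)\le f(T)+\sum_{i\in I}f(x_i\mid T)\le\sum_{i\in I}e_i+Kf(T).$$
So the PoA is at most $K+1$.

**Lower bound.** Let $n>\max(K,N)$ creators share the actions $c_0,\dots,c_K,o_1,\dots,o_n$. The main user has a point $0$ of weight $1$, and points $1,\dots,K$ of weight $1-\eta$. Action $c_k$ has value $1$ at point $k$. For each $l\in[n]$, a further user of weight $1/n$ values $o_l$ at $1$.

If everyone plays $c_0$, then $W=1$ and each creator earns $1/n$. A switch to another $c_k$ is never shown to the main user. A switch to $o_l$ earns at most $1/n$. So this is a Nash equilibrium. The planner obtains $K(1-\eta)+(n-K)/n$, which tends to $K+1$ as $\eta\to0$ and $n\to\infty$. ∎

### D.2 Greedy

We may enlarge $N$, so assume that $N\ge K$. Put $A=K-1$ and $M=\lceil A/2\rceil$. Then $A-M\ge10$. Let $\eta<1/8$. The main user has three kinds of points:

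- the points $z$ of the cube $[A]^K$, with equal weights adding up to $A$, so that each slab $\{z_l=k\}$ has weight $1$;
- *private* points $(l,k)$ of weight $1/8$, for $l\in[K]$ and $M<k\le A$;
- *markers* $1,\dots,K$ of weight $\eta$.

For each $l\in[K]$ and $k\in[A]$, a class of $N$ creators has the single action $h_{l,k}$. We call $l$ its *direction*.

- For $k\le M$, the action $h_{l,k}$ has value $1$ on the slab $\{z_l=k\}$. The action $h_{l,1}$ also has value $1$ at marker $l$.
- For $k>M$, the action $h_{l,k}$ has value $3/4$ on that slab and value $1$ at the private point $(l,k)$.

One more class of $N$ creators has the actions $o,x_1,\dots,x_K$. Action $x_l$ has value $9/10$ at every private point $(l,k)$, and value $1$ at every marker other than $l$. A second user, of weight $NK\eta$, values only $o$, at $1$.

Suppose this last class plays $o$. Each of its members earns $K\eta$, and $W\le K(1+\eta)+NK\eta$. Now let one member switch to $x_l$. We follow the greedy choices for the main user, measuring gains in units of weight.

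1. Item $x_l$ has gain at least $\frac9{80}(A-M)\ge\frac98$. Every other item has gain at most $1+\eta$. So $x_l$ is chosen first.
2. Only marker $l$ remains uncovered. So $h_{l,1}$ has gain $1+\eta$, all other actions have gain at most $1$, and $h_{l,1}$ is chosen.
3. Each $h_{l,k}$ with $1<k\le M$ still has gain $1$. Every other action has gain at most $\max(1-1/A,\,7/8)$. So these items are chosen next.
4. At least half of every slab in another direction now has value $1$. An item in another direction therefore has gain at most $\max(\frac12,\frac38+\frac18)=\frac12$. Each $h_{l,k}$ with $k>M$ has gain at least $3/4$. So these items fill the slate.

The slate is $\{x_l,h_{l,1},\dots,h_{l,A}\}$. Item $x_l$ loses at each of its private points. It earns only $(K-1)\eta$, from the markers. So the original profile is a Nash equilibrium.

The planner can show $x_1,\dots,x_K$, which gives $W^*\ge\frac9{80}K(A-M)$. Letting $\eta\to0$, the PoA is at least
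$$\tfrac9{80}(A-M)\ge\tfrac9{160}(K-2)\ge K/20.\qquad∎$$

### D.3 Best Slate

**Upper bound.** Enlarge $T$ to size $\min(K,n)$, which keeps it optimal. Choose distinct items $y_i\in T$ for $i\in I$, such that $y_i$ is creator $i$'s current item whenever that item lies in $T$.

Let $T'$ be the slate shown after $i$ switches. The set $T-y_i+x_i$ is a slate of the new catalog, and $T'-x_i$ is a slate of the old one. The deviator therefore earns at least
$$f(T')-f(T'-x_i)\ge f(T-y_i+x_i)-f(T)\ge f(x_i\mid T)-f(y_i\mid T-y_i).$$
Summing over $i$ and using submodularity gives $\sum_ie_i\ge f(O)-2f(T)$. So the PoA is at most $3$.

**Lower bound.** Let $n\ge\max(2K,N)$ be a multiple of $K$. The main user has a $K\times K$ grid of points of weight $1/K$. She also has $K$ extra points of weight $1-1/K-\eta$. All creators share the following actions:

- $c_k$ has value $1$ on column $k$;
- $c_k'$ has value $1$ on row $k$ and at the $k$th extra point;
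- $o_l$, for $l\in[n]$, has value $1$ for its own separate user of weight $K/n$.

Place $n/K$ creators on each column. Then $W=K$, and by anonymity each creator earns $K/n$. A switch to another column earns less. A switch to $o_l$ earns at most $K/n$. After a switch to $c_k'$, the $K$ columns are still available and are worth $K$. Any slate containing $c_k'$ is worth at most $K-\eta$, so $c_k'$ is not shown to the main user. The profile is therefore a Nash equilibrium.

The planner uses $c_1',\dots,c_K'$ and $n-K$ distinct actions $o_l$. This gives
$$\frac{W^*}W\ge\Big(2-\frac1K-\eta\Big)+\Big(1-\frac Kn\Big),$$
which tends to $3-1/K$ as $\eta\to0$ and $n\to\infty$. ∎
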